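\documentclass[12pt]{amsart}
\usepackage[scale=0.81]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ii}{{\rm i}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theoA}{Theorem A}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}
\newtheorem*{propD}{Property $\mathrm{D}_t$}
\newtheorem*{propL}{Property $\mathrm{L}_t$}

\begin{document}
\title[Mixtures of multivariate regressions in polynomial time]{Polynomial-time estimation in a high-dimensional finite mixture of multivariate regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
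We consider finite mixtures of linear regression models with a vector response, Gaussian predictors, and an unknown noise covariance shared by the classes. We construct an estimator of the conditional density whose sample size and running time are polynomial, with an absolute exponent, in the dimensions, the parameter bounds, the inverse of the smallest proportion and the inverse of the Kullback--Leibler error. Irrelevant predictors enter the sample size only through a logarithm. The regression matrices may have any rank, and the classes need not be separated. Such guarantees were previously known for a scalar response.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Computational complexity; Density estimation; Finite mixture regression; Multivariate response; Variable selection

\tableofcontents

\section{Introduction}

In a mixture of multivariate regression models, a subject from class $k\in\{1,\ldots,K\}$ with predictors $X\in\R^p$ has response $Y=\beta_kX+\varepsilon\in\R^q$. The noise $\varepsilon$ is Gaussian, the $q\times p$ matrices $\beta_k$ are unknown, and the class is not observed. We are interested in the case where $K$, $p$ and $q$ are all large.

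For one class, Bunea et al.~\cite{BSW} showed how to select the predictors and the rank together. Devijver \cite{Dev} carried this program over to mixtures, with an oracle inequality for penalized maximum likelihood over a data-driven collection of models. The collection is kept small for the sake of tractability. As pointed out in Section~4.2 of \cite{Dev}, the inequality does not say that the collection contains a good model. It also presupposes that a nonconcave likelihood has been maximized. The underlying question therefore remains: can a tractable procedure come close to the true conditional density?

For a scalar response, the question has recently been settled under Gaussian design. After the subexponential and quasi-polynomial algorithms of \cite{CLS,DK20}, Diakonikolas and Kane \cite{DK25} reached polynomial time at bounded signal-to-noise ratio, and Cao et al.~\cite{CQW} removed that restriction. For mixtures of spherical Gaussians without predictors, see \cite{LL,DK25,TH}. With a vector response, one can apply algorithms for general Gaussian mixtures to the pair $(X,Y)$, e.g., \cite{MV,CKS}. Their exponents grow with $K$, and in that generality this is unavoidable for statistical query algorithms \cite{DKS}.

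Two obstacles separate vector responses from scalar ones. The first is algebraic. The polynomial algorithms for $q=1$ rely on the tensors $\sum_k\pi_k\beta_k^{\otimes 2m}$, where the $\pi_k$ are the proportions. Seen as matrices, these tensors have rank at most $K$, and their range is spanned by the $\beta_k^{\otimes m}$. When $\beta_k$ is a matrix, the moments of the same order provide only the polynomial $\sum_k\pi_k(a^\top\beta_kb)^{2m}$. For instance, let $\beta_k$ be uniform either on the four rotations or on the four reflections of a square. In both cases $\sum_k\pi_k(a^\top\beta_kb)^2=\|a\|^2\|b\|^2/2$, although the two families of matrices span orthogonal subspaces.

The second obstacle is the noise. At a typical frequency $a\sim\Nor_q(0,I)$, it multiplies the characteristic function of the response by about $e^{-q/2}$. This is harmless for $q=1$, but it rules out direct deconvolution for large $q$.

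In this article, we overcome both obstacles and obtain a polynomial-time estimator for every $q$ and all ranks. We assume Gaussian predictors, bounded parameters, a lower bound on the proportions, and a noise covariance which is common to the classes. This covariance is unknown and need not be diagonal. To our knowledge, this is the first guarantee without separation or nondegeneracy conditions that is polynomial jointly in the number of classes and the number of responses, even for equal proportions.

Like \cite{LL,DK25}, we alternately enlarge and compress a space of functions. An error reduction step is inserted between the two, a pattern also found in the ground state algorithm of Landau et al.~\cite{LVV}. Our compression uses the positive definiteness of the characteristic function of the matrix $\beta_k$ along the rows and along the columns of a grid of rank one frequencies. The noise is removed with the help of the space under construction. The final sampler is based on stochastic localization \cite{Eld,EMS}, with centers passed from one noise level to the next as in Gatmiry et al.~\cite{GKL}.

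Section~\ref{s:model} specifies the model, and Section~\ref{s:main} states the result. Section~\ref{s:proc} describes the procedure and its limits. The proofs are given in the Appendix.

\section{The model and the class of parameters}\label{s:model}

\subsection{Mixture of multivariate regression models}
We observe independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=\beta_{k^\star}X+\varepsilon,\qquad X\sim\Nor_p(0,I),\qquad \varepsilon\sim\Nor_q(0,\Sigma),\qquad \Prob(k^\star=k)=\pi_k,
\end{equation}
and $X$, $\varepsilon$, $k^\star$ are independent. With $\varphi$ denoting the Gaussian density, the conditional density of $Y$ is
$$s^\star(y|x)=\sum_{k=1}^K\pi_k\,\varphi(y|\beta_kx,\Sigma).$$
Predictor $j$ is \emph{relevant} if the $j$th column of some $\beta_k$ is nonzero. We write $J$ for the set of relevant predictors.

\subsection{Framework}
The statistician is given $d\in\{1,\ldots,p\}$, $\alpha\in(0,1]$ and $A\ge1$ such that
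\begin{equation}\label{bounds}
|J|\le d,\qquad \min_k\pi_k\ge\alpha,\qquad \max_k\|\beta_k\|_{\rm op}\le A,\qquad A^{-1}I\preceq\Sigma\preceq AI.
\end{equation}
The last two conditions correspond to the bounds on singular values and variances in \cite{Dev}. The choice $d=p$ is allowed. The number $K\le1/\alpha$ of classes, the set $J$ and the ranks are unknown.

Running time counts arithmetic operations and comparisons on real numbers, evaluations of elementary functions, and draws of standard Gaussian variables.

\section{Risk bound in polynomial time}\label{s:main}

\subsection{Losses}
For a conditional density $s$ and a new observation $(X,Y)$ from \eqref{model}, put
$$\KL(s^\star,s)=\E\ln\frac{s^\star(Y|X)}{s(Y|X)},\qquad \TV(s^\star,s)=\frac12\,\E\int|s^\star(y|X)-s(y|X)|\,dy.$$
By convexity, the first loss dominates the corresponding Jensen--Kullback--Leibler divergence, which is the loss used in \cite{Dev}. We also consider the Bayes estimate of the signal of a subject whose class is unknown,
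$$m^\star(X,Y)=\E(\beta_{k^\star}X\,|\,X,Y).$$

\subsection{Main result}

\begin{theo}\label{main}
There exist an absolute constant $C$ and a randomized algorithm with the following property. Assume \eqref{model} and \eqref{bounds}, let $\delta\in(0,1/2]$, and set
$$M=\frac{dqA}{\alpha\delta}.$$
The algorithm uses at most $M^C\ln(ep)$ observations and $pM^C\ln(ep)$ operations. It returns a set $\hat J$ and two randomized programs, each of which runs in $M^C$ operations and reads only the predictors in $\hat J$. With probability at least $1-\delta$, we have $\hat J\subset J$ and the following statements hold.
\begin{itemize}
\item[a)] Given $x$, the first program draws from a conditional density $\hat s(\cdot|x)$ such that
$$\KL(s^\star,\hat s)\le\delta.$$
\item[b)] Given a new observation $(X,Y)$, the second program returns $\hat m(X,Y)$ such that
$$\E\|\hat m(X,Y)-m^\star(X,Y)\|^2\le\delta.$$
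\end{itemize}
\end{theo}

When the proportions are comparable, $1/\alpha$ is of order $K$, so the cost is polynomial in $K$, $p$ and $q$ simultaneously. The matrices $\beta_k$ may be arbitrarily close or linearly dependent, and $K$ may exceed $pq$ by any amount. The exponent does not depend on $A$. Hence polynomially large signal-to-noise ratios are covered, as are mixtures in which some classes overlap while others are far apart.

The bound compares $\hat s$ with $s^\star$ itself and has no oracle term. It shows in particular that low rank, which reduces the number of parameters, is not needed for polynomial-time estimation.

\section{The procedure}\label{s:proc}

\subsection{Description of the main steps}
We first screen the predictors and estimate $\Sigma$ by moments, which reduces the problem to $p\le d$ and $\Sigma=I$. For $(a,b)\in\R^q\times\R^p$ and a frequency $\omega\in\R$, let
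\begin{equation}\label{F}
f_k^\omega(a,b)=\exp(\ii\omega\,a^\top\beta_kb),\qquad F^\omega=\sum_{k=1}^K\pi_kf_k^\omega.
\end{equation}
At scale $t$, we keep two objects. One is a \emph{dictionary}, i.e., a short list of computable functions whose span nearly contains each unknown $f_k^\omega$, for $\omega$ on a grid of $[0,t]$. The other is a program which, given $x$, lists points close to all the means $\beta_kx$. Both are trivial when $t$ is small enough. The following steps double $t$, and they are repeated until $t=1$.

\paragraph{A) Error reduction.} Products of dictionary functions span a larger space, which approximates the $f_k^\omega$ at higher frequencies and to any prescribed polynomial accuracy.

\paragraph{B) Noise removal.} We estimate $F^\omega$ in this larger space. Each response is centered at a listed point. After centering, the missing quantity is the norm of a likelihood ratio, which can be estimated because this ratio nearly belongs to a known space.

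\paragraph{C) Compression.} For fixed $b$, the kernel $F^\omega(a-a',b)$ is positive semidefinite of rank at most $K$. So is $F^\omega(a,b-b')$ for fixed $a$. Interpolating in one variable and then in the other gives a dictionary whose size does not depend on that of the previous one.

\paragraph{D) Sampling.} From $F^\omega$ we compute posterior means at noise level $1/(2t)$ and above. They yield the next list and, at the last scale, the two programs of Theorem~\ref{main}.

\subsection{Scope of the result}
The exponent $C$ is very large, so the procedure is not a practical substitute for the Lasso-Rank procedure studied in \cite{Dev}, and its sample size is far from minimax. As in \cite{DK25,CQW}, the estimator is given by a sampler and need not be a $K$-component mixture.

For $q=1$, the result of \cite{CQW} is stronger than ours in that it needs neither $\alpha$ nor $A$. We do not know whether $1/\alpha$ can be replaced by $K$ for general $q$. Our proof also does not cover class-specific covariances or arbitrary designs, both of which are allowed in \cite{Dev}. For arbitrary designs, exact fitting is already NP-hard with two classes and a scalar response \cite{YCS}.

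\section*{Appendix}

Theorem~\ref{main} is deduced from a normalized version, stated in Part~A along with three tools. Parts~B and~C establish the induction step, and Part~D concludes.

\head{A. A normalized theorem and three tools}

\medskip
In Parts A--C we assume that $\Sigma=I$, and that $N$ is a power of two, larger than an absolute constant, with
$$N\ge\max\{pq+1,\ 1/\alpha,\ \max_k\|\beta_k\|_F\}.$$
A quantity is \emph{polynomial} if it has a known bound $N^C$. The \emph{cost} of a step counts both observations and operations. Several lemmas hold for every positive integer $L$ or $R$, with exponents depending on that integer but never on the scale $t$. They are invoked with finitely many absolute values of these integers.

\begin{theoA}
At polynomial cost, and with probability at least $1-1/N$, one can construct a sampler for a conditional density $\hat s$ and a program $\hat m$, both of polynomial cost, such that $\TV(s^\star,\hat s)\le1/N$ and $\E\|\hat m-m^\star\|^2\le1/N$.
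\end{theoA}

Throughout, $z=(a,b)$ is standard Gaussian in $\R^q\times\R^p$. A \emph{dictionary} is a possibly randomized program $\Phi$ which, on input $z$, either abstains or returns a vector $\Phi(z)$ in the unit ball of $\C^D$. It \emph{represents} a function $f$ with error $\eta$ and norm $\Lambda$ if there is a vector $\theta$, which need not be known, such that $\|\theta\|\le\Lambda$ and
$$|f(z)-\theta^\top\Phi(z)|\le\eta\quad\text{in every run that does not abstain.}$$
Note that the error bound is pointwise. Outputs of polynomial norm are rescaled to the unit ball without comment.

Let $h=N^{-8}$ and $\ell=\sqrt{\ln N}$. We establish two properties for $t=h/2,h,2h,\ldots,1$.

\begin{propD}
We have a dictionary $\Phi_t$ of polynomial cost and dimension at most $N^{57}$ which represents $f_k^{jh}$, for all $k$ and all integers $0\le j\le t/h$, with error $N^{-750}$ and norm $N^{750}$. It abstains whenever $\|a\|\|b\|>N^2$. Its abstention probability is at most $N^{-2}\log_2(4t/h)\le1/N$.
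\end{propD}

\begin{propL}
We have a randomized program of polynomial cost which, on input $X\sim\Nor_p(0,I)$, returns at most $N^2$ points. With probability at least $1-1/N$, every $\beta_kX$ is within $42\ell/t$ of one of them.
\end{propL}

The first tool is a standard bound on ridge leverage scores.

\begin{lem}\label{lev}
Let $v,v_1,\ldots,v_n$ be i.i.d.\ in $\C^D$ and let $r>0$. With probability at least $1-2D/n$, there exists $\lambda\in\C^n$ such that $\|v-\sum_i\lambda_iv_i\|^2+r^2\|\lambda\|^2\le r^2$.
\end{lem}

\begin{proof}
Put $S=r^2I+\sum_iv_iv_i^*$. The minimum over $\lambda$ is $r^2v^*S^{-1}v$. It exceeds $r^2$ if and only if $v^*(S+vv^*)^{-1}v>1/2$. This score and the analogous scores of $v_1,\ldots,v_n$ are exchangeable, and their sum is at most $D$. Markov's inequality concludes.
\end{proof}

The second tool is a Gaussian form of random self-correction \cite{BLR}. To \emph{split $b$ in $R$ parts}, draw independent standard Gaussian vectors $\xi_1,\ldots,\xi_R$ with average $\bar\xi$, and set $b_j=R^{-1/2}b+\xi_j-\bar\xi$. Then $b=R^{-1/2}\sum_jb_j$, and each $b_j$ is standard Gaussian and has correlation $R^{-1/2}$ with $b$. An \emph{attempt of order $R$} splits $a$ and $b$ independently and runs a given program on the $R^2$ pairs $(a_i,b_j)$. If the program reads only $b$, it is run on the $R$ vectors $b_j$.

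\begin{lem}\label{split}
Suppose that a program fails with probability at most $1/N$ on a standard Gaussian input. Make $R$ attempts of order $R$, independently given $z$. The probability that each of them contains a failure is at most $R^{2R}N^{-R/2}\le N^{-R/4}$.
\end{lem}

\begin{proof}
Let $g(z)$ be the failure probability on input $z$, and let $P$ be the Ornstein--Uhlenbeck operator with correlation $R^{-1/2}$. Given $z$, an attempt contains a failure with probability at most $R^2Pg(z)$. Nelson's hypercontractive inequality \cite{Nel} gives $\|Pg\|_{R+1}\le\|g\|_2\le N^{-1/2}$. Hence $\E(R^2Pg)^R\le R^{2R}N^{-R/2}$.
\end{proof}

The third tool is a constructive version of classical analytic continuation.

\begin{lem}\label{cont}
Fix $\sigma>0$, let $S=\{\lambda\in\C:|{\rm Re}\,\lambda|<\sigma\}$, and let $\mathcal I$ be $[0,\sigma/2]$ or $\ii[0,\sigma/2]$. Let $|{\rm Re}\,\lambda_*|\le\sigma/2$, $|\lambda_*|\le6$ and $0<\eta\le1/2$. One can compute $m\le C\ln(1/\eta)$ nodes $\lambda_j\in\mathcal I$ and coefficients $\gamma_j$ with $\sum_j|\gamma_j|\le\eta^{-C}$ such that
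$$\Big|H(\lambda_*)-\sum_{j=1}^m\gamma_jH(\lambda_j)\Big|\le\eta\sup_S|H|$$
for every bounded holomorphic function $H$ on $S$. Here $C$ depends only on $\sigma$.
\end{lem}

\begin{proof}
The map $\lambda\mapsto\tan\{\pi\lambda/(4\sigma)\}$ sends $S$ onto the unit disc, on which we now regard $H$. The image $w$ of $\lambda_*$ stays away from the unit circle. The image of $\mathcal I$ contains the points $w_j=j/(3m)$, or $w_j=\ii j/(3m)$, for $1\le j\le m$. Let $B(v)=\prod_j(v-w_j)/(1-\bar w_jv)$, so that $|B(w)|\le\varrho^m$ with $\varrho=\varrho(\sigma)<1$. We may assume that $w$ is not a node. By the residue theorem on circles tending to the unit circle,
$$\Big|H(w)-\sum_j\frac{B(w)}{B'(w_j)(w-w_j)}H(w_j)\Big|=\Big|\frac{B(w)}{2\pi}\oint\frac{H(v)\,dv}{B(v)(v-w)}\Big|\le\frac{\varrho^m\sup|H|}{1-|w|}.$$
Finally, $|B(w)/(w-w_j)|\le3/2$ and $|B'(w_j)|\ge(j-1)!(m-j)!/(3m)^{m-1}\ge(6e)^{-m}$.
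\end{proof}

Taking $H(\lambda)=e^{\lambda u}$ and imaginary nodes, we obtain, for each $\nu\in[0,\sigma/2]$ with $\nu\le6$, numbers $\nu_j\in[0,\sigma/2]$ such that
\begin{equation}\label{expo}
\Big|e^{\nu u}-\sum_j\gamma_je^{\ii\nu_ju}\Big|\le\eta\,e^{\sigma|u|}\qquad\text{for all }u\in\R.
\end{equation}

\head{B. Estimation of the characteristic function}

\medskip
In Parts B and C, we assume that $t\le1/2$ and that $\mathrm D_t$ and $\mathrm L_t$ hold. We condition on all earlier steps and use fresh observations. We write $\mu_k=\beta_kX$ and $\mu=\mu_{k^\star}$.

\head{B.1 Error reduction.} The approximations at the different frequencies are combined by the Newton--Schulz iteration for an inverse.

\begin{lem}\label{newton}
For every $L$, the dictionary $(1,\Phi_t)^{\otimes L}\otimes(1,a\otimes b)^{\otimes150L^2}$ represents every $f_k^\omega$, $0\le\omega\le t$, with error $N^{-741L}$ and polynomial norm.
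\end{lem}

\begin{proof}
Fix $k$ and a run that does not abstain. Put $\eta=N^{-750}$ and $u=a^\top\beta_kb$, so that $|hu|\le N^{-5}$. Let $w=e^{\ii hu}$, and let $\tilde w$ be its Taylor polynomial of degree $150L$ in $u$. Then $|w-\tilde w|\le\eta^L$. Let $n=\lfloor t/h\rfloor\le N^8$ and $g_0=1$. For $1\le j\le n$, let $g_j$ be the linear form in $\Phi_t(z)$ given by $\mathrm D_t$, so that $|g_j-w^j|\le\eta$.

We work in the ring $\C[T]/(T^{n+1})$, where the $\ell_1$ norm of the coefficients is submultiplicative. Set
$$g=\sum_{j=0}^ng_jT^j,\qquad Q=1-(1-\tilde wT)g=\sum_{j=1}^n(\tilde wg_{j-1}-g_j)T^j.$$
Then $\|Q\|_1\le4N^8\eta$. Since $g=(1-Q)(1-\tilde wT)^{-1}$,
$$g\,(1+Q+\cdots+Q^{L-1})=(1-Q^L)\sum_{j=0}^n\tilde w^jT^j.$$
We have $|\tilde w|^j\le2$ and $|\tilde w^j-w^j|\le2N^8\eta^L$. Thus the coefficient of $T^j$ on the left is within $4(4N^8\eta)^L$ of $w^j$. Take $j=\lfloor\omega/h\rfloor$, and multiply this coefficient by the Taylor polynomial of degree $150L$ of $e^{\ii(\omega-jh)u}$. The result is within $(N^9\eta)^L$ of $f_k^\omega(z)$.

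This result is a polynomial of degree at most $L$ in the $g_j$ and at most $150L^2$ in $u$. Its coefficients do not depend on $z$ and have polynomial $\ell_1$ norm. As $u$ is a linear form in $a\otimes b$ of norm at most $N$, the lemma follows.
\end{proof}

\begin{lem}\label{amp}
For every $L$, there is a dictionary $\Psi$ of polynomial cost with the following property, where $\Psi=0$ in case of abstention. For all $k$ and $|\omega|\le3t$, some $\theta_{k,\omega}$ of polynomial norm satisfies
$$\E|f_k^\omega(z)-\theta_{k,\omega}^\top\Psi(z)|^2\le N^{-L}.$$
\end{lem}

\begin{proof}
Append complex conjugates to the dictionary of Lemma~\ref{newton}, so as to cover negative frequencies. Let $R=4L+4$ and make $R$ attempts of order $R$. Return the tensor product of the $R^2$ outputs of the first attempt without abstention, and abstain if there is none. By bilinearity,
$$f_k^\omega(a,b)=\prod_{i,j}f_k^{\omega/R}(a_i,b_j).$$
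Hence the tensor power of the vector representing $f_k^{\omega/R}$ represents $f_k^\omega$ with error $2R^2N^{-741L}$, whichever attempt is used. By Lemma~\ref{split}, abstention has probability at most $N^{-L-1}$, and the error is then $|f_k^\omega|=1$.
\end{proof}

\head{B.2 Centering a response.} Let $\tau=2/t$. One response can be turned into four, $Y_0,\ldots,Y_3$, which are independent $\Nor_q(\mu,\tau^2I)$ given $(X,k^\star)$. Indeed, add noise to $Y$ to obtain $Y'\sim\Nor_q(\mu,t^{-2}I)$, and set $Y_j=Y'+\tau(\xi_j-\bar\xi)$ with $\xi_0,\ldots,\xi_3$ independent and standard Gaussian.

\begin{lem}\label{center}
There is an absolute constant $\kappa\in(0,1)$ such that, for every $R$, one can compute at polynomial cost a randomized point $c=c(X,Y_0)$ for which $\Delta=(\mu-c)/\tau$ satisfies
$$\E\big(\mathbf 1_{\mathcal G}\,e^{\kappa\|\Delta\|^2}\big)\le N,\qquad \Prob(\mathcal G^c)\le N^{-R/4}.$$
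The event $\mathcal G$ depends only on $X$ and on the randomization.
\end{lem}

It is essential below that the first bound does not depend on $R$.

\begin{proof}
For each $l\le R$, make $l$ attempts of order $l$ with the program of $\mathrm L_t$ on input $X$. For each attempt, form all the points $l^{-1/2}(c_1+\cdots+c_l)$ with $c_j$ in the $j$th list. This gives at most $lN^{2l}\le N^{3l}$ candidates, to which we assign the weight $w(c)=N^{-8l}$. Over all orders, $\sum_c\sqrt{w(c)}\le1$. We select a candidate maximizing $w(c)\exp\{-\|Y_0-c\|^2/(2\tau^2)\}$, and argue as in Barron and Cover \cite{BC}.

Let $l_0$ be the smallest order having an attempt without failure, and let $\mathcal G=\{l_0\le R\}$. Lemma~\ref{split} gives $\Prob(l_0>l)\le N^{-l/4}$ for $l\le R$. Condition on $X$, $k^\star$ and the lists, and write $d_c=\|\mu-c\|/\tau$. On $\mathcal G$, linearity of $x\mapsto\beta_{k^\star}x$ provides a candidate $c_0$ of order $l_0$ with $d_{c_0}\le21\ell\sqrt{l_0}$. By Markov's inequality, a candidate $c$ is selected with probability at most
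\begin{align*}
\sqrt{\frac{w(c)}{w(c_0)}}\,\E\exp\frac{\|Y_0-c_0\|^2-\|Y_0-c\|^2}{4\tau^2}
&\le\sqrt{\frac{w(c)}{w(c_0)}}\exp\Big\{\frac{d_{c_0}^2-d_c^2}4+\frac{(d_c+d_{c_0})^2}8\Big\}\\
&\le\sqrt{\frac{w(c)}{w(c_0)}}\exp\Big(d_{c_0}^2-\frac{d_c^2}{16}\Big).
\end{align*}
The conditional expectation of $e^{\|\Delta\|^2/16}$ is therefore at most $N^{445l_0}$. With $\kappa=1/(128\times445)$, Jensen's inequality bounds that of $e^{\kappa\|\Delta\|^2}$ by $N^{l_0/8}$. Finally, $\sum_{l\ge1}N^{l/8-(l-1)/4}\le N$.
\end{proof}

\head{B.3 Noise removal.}

\begin{lem}\label{oracle}
For every $L$ and $|\omega|\le3t$, one can train at polynomial cost a randomized program $\hat F^\omega$ with $|\hat F^\omega|\le1$ and
$$\E|\hat F^\omega(z)-F^\omega(z)|^2\le N^{-L},$$
where the expectation includes the training data. Once trained, this program has polynomial cost, and the only earlier program that it calls is $\Phi_t$.
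\end{lem}

\begin{proof}
In this proof, an error is \emph{negligible} if it can be made smaller than any prescribed inverse polynomial, at polynomial cost and without changing the choices made before.

\step{Step 1: Reduction to linear functionals.}
Take $\Psi$ from Lemma~\ref{amp}. The vector $\sum_k\pi_k\theta_{k,\omega}$ has polynomial norm and approximates $F^\omega$ with negligible mean squared error. Hence so does the ridge projection $\theta^*\Psi$, where
$$\theta=\{\E(\Psi\Psi^*)+r_0I\}^{-1}\E(\Psi\overline{F^\omega})$$
and $r_0$ is a small enough inverse polynomial. The matrix $\E(\Psi\Psi^*)$ is estimated by simulation. Errors in the two expectations are amplified by at most $r_0^{-2}$. We take for $\hat F^\omega$ the estimated ridge projection, truncated to the unit disc. It thus suffices to estimate $\E\{u(z)F^\omega(z)\}$ with negligible mean squared error, for any randomized function $u$ of polynomial cost with $|u|\le1$.

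\step{Step 2: Reduction to real exponents.}
Take $c$, $\Delta$ and $\mathcal G$ from Lemma~\ref{center}. The integer $R$ will be chosen last. Let $\sigma=\sqrt{\kappa/2}$ and, with $a$ standard Gaussian and independent of the rest,
$$H(\lambda)=\E\big\{\mathbf 1_{\mathcal G}\,u(a,X)\,e^{\ii\omega a^\top c}\,e^{\lambda a^\top\Delta}\big\}.$$
By Lemma~\ref{center}, $H$ is holomorphic and bounded by $N$ on $\{|{\rm Re}\,\lambda|<\sigma\}$. Moreover, $H(\ii\omega\tau)$ differs from $\E(uF^\omega)$ by at most $\Prob(\mathcal G^c)$, and $|\omega\tau|\le6$. By Lemma~\ref{cont}, it suffices to estimate $H(\lambda)$ with negligible error for real $\lambda\in[0,\sigma/2]$.

Fix such a $\lambda$ and let $\nu=\lambda/\sqrt2$. Let $\E_0$ denote expectation given $(X,k^\star,c,\mathbf 1_{\mathcal G})$. By scaling $(Y_j-c)/\tau$ and adding noise, we obtain conditionally independent vectors
$$a_1\sim\Nor_q(\lambda\Delta,I),\qquad a_2,a_3\sim\Nor_q(\nu\Delta,I).$$
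Let $\chi(a)=\exp(\nu a^\top\Delta-\nu^2\|\Delta\|^2/2)$ be the density of $a_2$ with respect to the law of $a$. Since $\E_0\chi(a)^2=e^{\lambda^2\|\Delta\|^2/2}$, a Gaussian change of measure gives
\begin{equation}\label{H}
H(\lambda)=\E\big\{\mathbf 1_{\mathcal G}\,u(a_1,X)\,e^{\ii\omega a_1^\top c}\;\E_0\chi(a)^2\big\}.
\end{equation}

\step{Step 3: A known space which nearly contains $\chi$.}
Apply \eqref{expo} with accuracy $\eta$. Then take a new dictionary $\Psi'$ from Lemma~\ref{amp}, with exponent $L'$ and vectors $\theta'_{k,\omega}$. Define
$$\psi(a)=m^{-1/2}\big(e^{-\ii\nu_ja^\top c/\tau}\,\Psi'(a,X)\big)_{j\le m},\qquad
\vartheta=m^{1/2}e^{-\nu^2\|\Delta\|^2/2}\big(\gamma_j\theta'_{k^\star,\nu_j/\tau}\big)_{j\le m}.$$
The function $\psi$ is computable from $(X,c)$, we have $\|\psi\|\le1$, and $\|\vartheta\|$ is polynomial. Since $e^{\ii\nu_ja^\top\Delta}=e^{-\ii\nu_ja^\top c/\tau}f_{k^\star}^{\nu_j/\tau}(a,X)$ and $\E_0e^{2\sigma|a^\top\Delta|}\le2e^{\kappa\|\Delta\|^2}$,
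$$\E\big\{\mathbf 1_{\mathcal G}|\chi(a)-\vartheta^\top\psi(a)|^2\big\}\le4N\eta^2+2\eta^{-2C}N^{-L'}.$$
Choosing $\eta$, then $L'$, then an inverse polynomial $r$, we make
\begin{equation}\label{ridge}
\E\Big[\mathbf 1_{\mathcal G}\min_\theta\big\{\E_0|\chi(a)-\theta^*\psi(a)|^2+r\|\theta\|^2\big\}\Big]
\end{equation}
negligible, uniformly in $R$.

\step{Step 4: Estimation of the norm of $\chi$.}
Let $G=\E_0\{\psi(a)\psi(a)^*\}$, which depends only on $(X,c)$. With independent randomizations in the two calls to $\psi$, put
$$V=\psi(a_2)^*(G+rI)^{-1}\psi(a_3).$$
Then $|V|\le1/r$. Writing $g=\E_0\{\chi(a)\psi(a)\}$, we have
$$\E_0V=g^*(G+rI)^{-1}g=\E_0\chi(a)^2-\min_\theta\big\{\E_0|\chi(a)-\theta^*\psi(a)|^2+r\|\theta\|^2\big\}.$$
By \eqref{H}, the bias of $u(a_1,X)e^{\ii\omega a_1^\top c}V$ as an estimator of $H(\lambda)$ is at most \eqref{ridge} plus $\Prob(\mathcal G^c)/r$. No choice made so far depends on $R$, so we can now choose $R$ to make $\Prob(\mathcal G^c)/r$ negligible. Replacing $G$ by a simulated average $\hat G\succeq0$ changes $V$ by at most $r^{-2}\|\hat G-G\|$, which is negligible in mean, and preserves $|V|\le1/r$. Averaging over polynomially many observations completes the proof.
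\end{proof}

\head{C. Passage from $t$ to $2t$}

\head{C.1 Compression.}

\begin{lem}\label{compress}
At polynomial cost, and with probability at least $1-N^{-3}$, one obtains $\mathrm D_{2t}$. A run of $\Phi_{2t}$ consists of one call to $\Phi_t$ and at most $N^C$ further operations.
\end{lem}

\begin{proof}
Let $\Psi$ be the tensor square of the dictionary of Lemma~\ref{newton} with $L=2$. Since $f_k^\omega=(f_k^{\omega/2})^2$, it represents every $f_k^\omega$, $0\le\omega\le2t$, with error $3N^{-1482}$ and some polynomial norm $\Lambda$. Its dimension is at most $(N^{57}+1)^4N^{1200}\le N^{1429}$, and it abstains exactly when $\Phi_t$ does. Set $n=2N^{1436}$, and choose an inverse polynomial $r$ with $(\Lambda+\sqrt n\,N^9)r\le N^{-751}$.

\step{Step 1: Interpolation along rows and columns.}
Draw independent standard Gaussian anchors $a_i\in\R^q$, $i\le N^{16}$, and $b_j\in\R^p$, $j\le N^{32}$. Fix one of the at most $2N^8$ frequencies $\omega\in h\mathbb Z\cap[0,2t]$, and consider the unknown vectors
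$$v(a,b)=\big(\sqrt{\pi_k}\,f_k^\omega(a,b)\big)_{k\le K}\in\C^K.$$
Given $z=(a,b)$, we express $v(a,b)$ in terms of the $v(a_i,b)$, and then each $v(a_i,b)$ in terms of the $v(a_i,b_j)$. Apply Lemma~\ref{lev} conditionally on $b$ in the first problem, and conditionally on $a_i$ in the others. As $K\le N$, all these problems, at all frequencies, have a solution as in that lemma except with probability
$$2N^8\big(2N/N^{16}+N^{16}\cdot2N/N^{32}\big)=8N^{-7}.$$
The only inner products involved are of the form
$$v(a',b)^*v(a,b)=F^{\sqrt2\omega}\Big(\frac{a-a'}{\sqrt2},b\Big),\qquad v(a,b')^*v(a,b)=F^{\sqrt2\omega}\Big(a,\frac{b-b'}{\sqrt2}\Big).$$
The diagonal ones equal $1$. The others are evaluated at standard Gaussian points, and $\sqrt2\omega\le3t$. We estimate them by Lemma~\ref{oracle}. Call a run \emph{accurate} if all the resulting Hermitian Gram matrices are within $r^2/2$ of the true ones in operator norm. For $L$ large enough, Markov's inequality and a union bound show that a run is accurate with probability at least $1-N^{-7}/n$.

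In each problem we minimize the estimated ridge objective, and we abstain unless it is strictly convex, its minimum is at most $2r^2$, and its minimizer has norm at most $3$. In an accurate run, the estimated and true objectives differ by at most $r^2(1+\|\lambda\|^2)/2$. A minimum of at most $2r^2$ then forces $\|\lambda\|\le3$ and a true residual of norm at most $2r$. Moreover, the minimum is at most $2r^2$ whenever a solution as in Lemma~\ref{lev} exists.

Denote the minimizers by $(\lambda_i)_i$ and $(\lambda_{ij})_j$, and let $\Gamma(z)$ collect the products $\lambda_i\lambda_{ij}$ over all $i$, $j$ and $\omega$. This vector has dimension at most $N^{57}$ and norm at most $N^5$. Averaged over the anchors and the training data, $\Gamma$ abstains with probability at most $9N^{-7}$. In an accurate run that does not abstain,
\begin{equation}\label{teacher}
\Big|f_k^\omega(z)-\sum_{i,j}\lambda_i\lambda_{ij}f_k^\omega(a_i,b_j)\Big|\le\frac{2r+6N^8r}{\sqrt{\pi_k}}\le N^9r.
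\end{equation}
The sum equals $\theta^\top\Gamma(z)$ for a vector $\theta$ of norm $N^{24}$ which does not depend on $z$.

\step{Step 2: Transfer to a cheap dictionary.}
We cannot take $\Phi_{2t}=\Gamma$, because $\Gamma$ calls $\Phi_t$ many times and its errors are not controlled in every run. Instead, draw standard Gaussian points $z_1,\ldots,z_n$, run $\Psi$ and $\Gamma$ on them, and store the outputs for the points where neither abstains. Sums over $l$ refer to these points. With probability at least $1-N^{-7}$, all $n$ runs of $\Gamma$ are accurate.

On input $z$, the program $\Phi_{2t}$ computes $\Psi(z)$ and minimizes
$$\Big\|\Psi(z)-\sum_l\gamma_l\Psi(z_l)\Big\|^2+r^2\|\gamma\|^2.$$
It abstains if $\Psi$ does or if the minimum exceeds $r^2$. Otherwise it returns $\sum_l\gamma_l\Gamma(z_l)/(N^5\sqrt n)$, which lies in the unit ball because $\|\gamma\|_1\le\sqrt n$. In that case, the pointwise guarantee for $\Psi$ and \eqref{teacher} give
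$$\Big|f_k^\omega(z)-\theta^\top\sum_l\gamma_l\Gamma(z_l)\Big|\le3(1+\sqrt n)N^{-1482}+\Lambda r+\sqrt n\,N^9r\le N^{-750}.$$
The norm of the representation is $N^{29}\sqrt n\le N^{750}$.

It remains to bound the abstention probability. Imagine that $\Gamma$ is also run on $z$, and replace $\Psi$ by $0$ wherever $\Psi$ or $\Gamma$ abstains. Given the anchors and the trained programs, the $n+1$ resulting vectors are i.i.d. By Lemma~\ref{lev}, the probability that $\Phi_{2t}$ abstains while $\Phi_t$ does not is, on average over the construction, at most $9N^{-7}+2N^{1429}/n=10N^{-7}$. By Markov's inequality, it exceeds $N^{-2}$ with probability at most $10N^{-5}$.
\end{proof}

\head{C.2 Posterior means and sampling.}

\begin{lem}\label{sample}
At polynomial cost, and with probability at least $1-N^{-3}$, one obtains $\mathrm L_{2t}$ and, if $2t=1$, the two programs of Theorem~A. The only earlier program called by these programs is $\Phi_t$.
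\end{lem}

\begin{proof}
Let $W$ be a Brownian motion in $\R^q$, independent of $(X,k^\star)$. For $0\le v\le v_*=(2t)^2$, put
$$U_v=v\mu+W_v,\qquad w_{k,v}=\Prob(k^\star=k\,|\,X,U_v),\qquad m_v=\sum_kw_{k,v}\mu_k.$$
We use the time grid of step $h_1=N^{-24}$, which contains $v_*$. Starting from $\hat m_0=0$, we shall compute successively $\hat m_v$ from $(X,U_v,\hat m_{v-h_1})$, in such a way that $\|\hat m_v\|\le N^2$ and, with probability at least $1-N^{-20}$,
\begin{equation}\label{goal}
\|\hat m_v-m_v\|\le N^{-8}\quad\text{and}\quad\sqrt v\,\|\hat m_v-\mu\|\le42\ell\qquad\text{at all grid times }v>0.
\end{equation}

\step{Step 1: A good event.}
Let $g_v=W_v/\sqrt v$. Let $\mathcal E$ be the event that $\|X\|\le N$ and that, for all $k$ and all grid times $v>0$,
$$\|g_v\|\le N,\qquad|g_v^\top(\mu_k-\mu)|\le10\ell\|\mu_k-\mu\|.$$
Gaussian tail bounds give $\Prob(\mathcal E^c)\le N^{-21}$. On $\mathcal E$, we have $\|\mu_k\|\le N^2$. With $d_k=\sqrt v\|\mu_k-\mu\|$, Bayes' formula also gives $w_{k,v}\le N\pi_k\exp(10\ell d_k-d_k^2/2)$. Hence $w_{k,v}d_k\le\pi_k$ when $d_k\ge40\ell$, and $\sum_kw_{k,v}d_k\le41\ell$. For all positive grid times $v,v'$, it follows that
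\begin{equation}\label{post}
\sqrt v\,\|m_v-\mu\|\le41\ell,\qquad\sqrt v\,|g_{v'}^\top(m_v-\mu)|\le410\ell^2.
\end{equation}
In particular, on $\mathcal E$ the first inequality in \eqref{goal} implies the second.

\step{Step 2: Computation of $\hat m_v$.}
Work on $\mathcal E$, and assume \eqref{goal} at earlier times. Put
$$c=\hat m_{v-h_1},\qquad\Delta_k=\sqrt v(\mu_k-c),\qquad\Delta=\Delta_{k^\star},\qquad\zeta=(U_v-vc)/\sqrt v=g_v+\Delta.$$
Then $\|\Delta\|\le C\ell$ and $|g_v^\top\Delta|\le C\ell^2$. For $v\ge2h_1$, this follows from \eqref{post} at time $v-h_1\ge v/2$; for $v=h_1$, we have $\|\Delta\|\le N^{-10}$. Consequently,
\begin{equation}\label{zeta}
|\zeta^\top\Delta_k|\le C\ell(\ell+\|\Delta_k\|)\qquad\text{for all }k.
\end{equation}
Bayes' formula reads $m_v=c+S_1/(\sqrt v\,S_0)$, where
$$(S_0,S_1)=\sum_k\pi_k\,e^{\zeta^\top\Delta_k-\|\Delta_k\|^2/2}\,(1,\Delta_k).$$
The term $k=k^\star$ shows that $S_0\ge N^{-C}$, and $\|S_1\|\le2N^2S_0$. It therefore suffices to compute $(S_0,S_1)$ to a fixed inverse polynomial accuracy.

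Apply \eqref{expo} to $e^{\zeta^\top\Delta_k}$, with $\sigma=2$ and $\nu=1$. By \eqref{zeta}, the resulting error in $(S_0,S_1)$ is at most
$$\eta\,\sup_{x\ge0}\,(1+x)e^{2C\ell(\ell+x)-x^2/2}\le\eta N^{C'}.$$
We fix $\eta$ accordingly. For each node $\nu_j\in[0,1]$, it remains to compute
\begin{equation}\label{term}
\sum_k\pi_ke^{\ii\nu_j\zeta^\top\Delta_k-\|\Delta_k\|^2/2}(1,\Delta_k)
=\E_a\Big\{(1,-\ii a)\,e^{-\ii\sqrt v(a+\nu_j\zeta)^\top c}\,F^{\sqrt v}(a+\nu_j\zeta,X)\Big\},
\end{equation}
where $\E_a$ integrates over $a\sim\Nor_q(0,I)$. With $\varrho_j=(1+\nu_j^2)^{1/2}$, we replace $F^{\sqrt v}(a',X)$ by $\hat F^{\varrho_j\sqrt v}(a'/\varrho_j,X)$. There are polynomially many such frequencies, all at most $3t$, so these programs can be trained in advance by Lemma~\ref{oracle}.

Let $e_j(a')$ be the root mean squared error of this replacement, given $X$ and the training data. Since $\|\Delta\|\le C\ell$, shifting $a$ by $\nu_j\Delta$ and applying the Cauchy--Schwarz inequality bounds the error in \eqref{term} by
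$$N^C\big\{\E_a\,e_j(a+\nu_jg_v)^2\big\}^{1/2}.$$
The vector $(a+\nu_jg_v)/\varrho_j$ is standard Gaussian and independent of $X$ and of the training data. The quantity in braces thus has mean at most $N^{-L}$. We evaluate $\E_a$ by simulation, with summands bounded by $1+\|a\|$. Take $L$ and the polynomial number of simulations large enough. Then Markov's inequality and a union bound over $(v,j)$ give the required accuracy at all times, outside a further event of probability $N^{-21}$.

We define $\hat m_v$ by Bayes' formula applied to the real parts of the estimates, followed by projection onto the ball of radius $N^2$; if the denominator vanishes, we set $\hat m_v=0$. This proves \eqref{goal}.

\step{Step 3: The sampler.}
Given $X$, simulate a path from $0$ whose increment after time $v$ is $\Nor_q(h_1\hat m_v,h_1I)$, with $\hat m_v$ computed along the simulated path. For the true path, the increment given the past has law $\sum_kw_{k,v}\Nor_q(h_1\mu_k,h_1I)$. If $\|X\|\le N$, its Kullback--Leibler divergence from the simulated increment is at most the chi-square divergence
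$$\sum_{k,l}w_{k,v}w_{l,v}\,e^{h_1(\mu_k-\hat m_v)^\top(\mu_l-\hat m_v)}-1\le h_1\|m_v-\hat m_v\|^2+16h_1^2N^8.$$
We sum over the grid and integrate under the true law. By the chain rule and \eqref{goal}, the divergence between the two laws of $(U_v,\hat m_v)_v$, integrated over $\{\|X\|\le N\}$ and the training data, is at most $N^{-15}$. By Pinsker's inequality, their mean total variation distance is at most $N^{-7}$.

By Markov's inequality, with probability at least $1-N^{-3}$ the training data are such that this mean distance is at most $N^{-3}$ and that \eqref{goal} fails with probability at most $N^{-16}$. Fix such data. Outside a set of values of $X$ of probability $4N^{-2}$, the conditional distance and the conditional failure probability add up to at most $1/(2N)$. For these values and each $k$, the simulated $\hat m_{v_*}$ is within $42\ell/(2t)$ of $\mu_k$ with probability at least $\pi_k-1/(2N)\ge1/(2N)$. The outputs of $N^2$ independent simulations miss some $\mu_k$ with probability at most $Ne^{-N/2}$. This proves $\mathrm L_{2t}$.

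If $2t=1$, then $(X,U_1)$ has the law of $(X,Y)$. The simulated endpoint therefore has a conditional density $\hat s$ with $\TV(s^\star,\hat s)\le N^{-3}$. Given $(X,Y)$, we generate the true path as a Brownian bridge from $0$ to $Y$, and we return $\hat m_1$. Its mean squared error is at most $N^{-16}+4N^4N^{-16}$, plus an exponentially small contribution from $\{\|X\|>N\}$.
\end{proof}

\head{D. Proofs of the theorems}

\head{D.1 Proof of Theorem A.} At $t=h/2$, take the list $\{0\}$ and the dictionary $\Phi_t=1$, which abstains when $\|a\|\|b\|>N^2$. Then $\mathrm D_t$ and $\mathrm L_t$ hold. Apply Lemmas~\ref{compress} and~\ref{sample} at each of the $8\log_2N+1$ scales up to $t=1/2$. The total failure probability is at most $1/N$.

The cost of $\Phi_t$ grows additively from one scale to the next. Each list program calls only a dictionary, and never an earlier list program. Hence one absolute exponent bounds the costs at all scales. \qed

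\head{D.2 Proof of Theorem \ref{main}.} Let $N$ be a power of two between $M^{C_1}$ and $2M^{C_1}$, with $C_1$ a large absolute constant. Let $n_0$ be the polynomial number of observations used in Theorem~A, and set $\eta=1/(N^2n_0)$.

\step{Step 1: Selection of the predictors.}
With $e_j$ the $j$th basis vector of $\R^p$,
$$\tfrac12\,\E\{\|Y\|^2(X_j^2-1)\}=\sum_k\pi_k\|\beta_ke_j\|^2.$$
The variance of $\|Y\|^2(X_j^2-1)$ is polynomial in $M$. With $N^C\ln(ep)$ observations, medians of means estimate all $p$ of these quantities to within $\eta^2$, with probability at least $1-1/N$. Let $\hat J$ be the set of indices whose estimate exceeds $\eta^2$; the algorithm stops if $|\hat J|>d$. On the above event, $\hat J\subset J$. Moreover, the matrices $\beta_k'$ obtained by setting to zero the columns outside $\hat J$ satisfy $\sum_k\pi_k\|\beta_k-\beta_k'\|_F^2\le2d\eta^2$.

\step{Step 2: Estimation of the covariance.}
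For a fresh observation,
$$\E\Big[YY^\top\Big\{1-\frac12\sum_{j\in\hat J}(X_j^2-1)\Big\}\Big]=\Sigma+\sum_k\pi_k(\beta_k-\beta_k')(\beta_k-\beta_k')^\top.$$
An average over $N^C$ observations thus gives $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le\eta$, with probability at least $1-1/N$.

\step{Step 3: Application of Theorem A.}
Condition on $\hat J$ and $\hat\Sigma$. By Pinsker's inequality, the laws of $(X,k^\star,Y)$ under the parameters $(\pi,\beta,\Sigma)$ and $(\pi,\beta',\hat\Sigma)$ are within $CA\sqrt d\,\eta\le1/(Nn_0)$ in total variation. Hence $n_0$ fresh observations can be coupled with a sample from the second model, except with probability $1/N$.

We whiten the responses with a Cholesky factor of $\hat\Sigma$, apply Theorem~A with the predictors in $\hat J$, and transform back. If $\hat J$ is empty, we use one independent dummy predictor. Let $\hat s$ be the resulting density mixed with $\Nor_q(0,I)$, the latter having weight $1/N$. Then $\TV(s^\star,\hat s)\le3/N$, and
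$$\ln\{s^\star(y|x)/\hat s(y|x)\}\le B(y):=\ln N+(q\ln A+\|y\|^2)/2.$$
Since $\ln u\le(1+\ln u)(1-1/u)$ for $u\ge1$, the Cauchy--Schwarz inequality gives
$$\KL(s^\star,\hat s)\le\E\big[\{1+B(Y)\}(1-\hat s/s^\star)_+\big]\le M^C(\ln N)\,\TV(s^\star,\hat s)^{1/2}\le\delta$$
for $C_1$ large enough.

For b), we project the output $\hat m$ onto the ball of radius $A\|X_{\hat J}\|$, which contains the posterior mean $m'$ of the second model. Under that model, $\E\|\hat m-m'\|^2\le2A/N$. The vectors $\hat m$, $m'$ and $m^\star$ all have norm at most $A\|X_J\|$. The two laws of $(X,Y)$ are within $1/N$ in total variation, and the two posterior laws of $k^\star$ are within $2/N$ on average. Together with the bound on $\beta_k-\beta_k'$ from Step~1, the Cauchy--Schwarz inequality yields $\E\|\hat m-m^\star\|^2\le M^CN^{-1/2}\le\delta$. The total failure probability is at most $4/N\le\delta$. \qed

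\end{document}
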